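\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\epsilon}

\title{The Exponential Price of Unknown Output Lengths in LLM Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) server can tell a long request from a short one only by running it, and evicting a request discards its progress. We determine what this costs in latency when arrivals are arbitrary and each request is small relative to the KV cache. Suppose the server has $1+\eps$ times the memory of a hindsight-optimal schedule. If output lengths are known, it can match the optimal average latency, up to an additive delay that does not depend on the traffic. If they are unknown, the best possible ratio is $e^{\Theta(1/\eps)}$, with an exponent between $(\frac12-o(1))/\eps$ and $(1+o(1))/\eps$. The lower bound holds for every randomized policy, even one that knows all arrival times and the length distribution. The upper bound is attained by a flow-controlled policy that knows neither. With $3.1$ times the memory, the same policy matches the hindsight optimum on every arrival sequence, again up to an additive delay.
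\end{abstract}

\section{Introduction}
An LLM server produces each response one token at a time and keeps a key-value (KV) cache for every request in progress \cite{kwon}. The cache of a request grows until its last token, and the server does not know when that token will come. It can free memory by evicting a request, but the request must then start again.

The effect of this constraint on throughput is fairly well understood. Dong and Cao \cite{dong} show that a system is unstable when requests bring more memory-time per slot than the cache supplies. They propose \emph{flow control}, which limits the activation rate. They prove stability for known output lengths and bound the frequency of overflow for unknown ones. Nie, Si and Zhou \cite{nie} give closely matching stability conditions when requests are small relative to the cache.

Much less is known about latency. Dong and Cao compare their policy with the hindsight optimum in simulations. Constant-factor guarantees for unknown lengths are available when all requests arrive together \cite{feng,feng2}. When requests arrive over time, no deterministic nonpreemptive policy has a bounded ratio \cite{jaillet,dambrosio}. These impossibility results give the policy exactly the memory of the benchmark, whereas operators keep spare capacity. This raises a provisioning question. \emph{How much spare memory is needed to stay within a factor $R$ of the hindsight-optimal latency, whatever the traffic?}

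We show that the spare fraction must be of order $1/\ln R$, and that this suffices. The reason is as follows. During a surge some work has to wait, and an optimal schedule concentrates that work in a few long requests. A policy that does not know the lengths must run requests and evict the long ones. For a suitable heavy-tailed distribution, spare memory $\eps$ pays for only one eviction each time the size of a request grows by a factor $e^{1/\eps}$. Surges nested at many time scales then expose this coarse sorting. Our contributions are the following.

\begin{itemize}
\item We prove that every policy with $1+\eps$ times the memory has worst-case latency ratio at least $e^{(1/2-o(1))/\eps}$. With no spare memory and context limit $C$, the ratio is at least $C^2/(\ln C)^{O(1)}$ (Theorem~\ref{thm:lower}).
\item We give a policy with ratio $O(\eps^{-2}e^{1/\eps})$ on every arrival sequence. Its ratio is at most $1$ once the memory factor exceeds $(e^2+5)/4\approx3.097$ (Theorem~\ref{thm:upper}).
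\item We show that with known output lengths the ratio is at most $1$ for every $\eps>0$ (Proposition~\ref{prop:known}). The exponential price is therefore due to the missing information.
\end{itemize}
All ratios allow an additive delay per request that is independent of the traffic. For fixed $\eps$, the upper bounds require memory of order $C\ln C$.

\subsection{Related Work}

\paragraph{LLM Inference.}
Jaillet et al.\ \cite{jaillet} introduced the KV cache scheduling model. For requests that arrive together, constant ratios are known with known lengths \cite{jaillet,wang,kong}. For unknown lengths, Chen, Ye and Zhou \cite{chen} obtained a logarithmic ratio. Feng, Yang and Zhang \cite{feng} obtained a constant for identical prompts, and Feng, Liu, Yang and Zhang \cite{feng2} extended this to arbitrary prompts. The last paper also allows arrivals, but it measures completion times from time zero and not from arrival. A recent preprint \cite{asym} reports that schedulers without the lengths cannot approach the optimal latency. On the stochastic side, Ao et al.\ \cite{ao} study congestion caused by cache growth, and Li, Wang and Si \cite{li} prove fluid-scale optimality of a $c\mu$-rule. To our knowledge, no earlier work determines how latency under arbitrary arrivals depends on spare memory.

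\paragraph{Scheduling Theory.}
Scheduling without job sizes goes back to Motwani, Phillips and Torng \cite{mpt}. If interrupted jobs keep their progress, a single server of speed $1+\eps$ achieves ratio $1+1/\eps$ for total latency \cite{kp}, and speed $2$ matches the optimum \cite{bc}. These are the closest analogues of our results. In our model, where progress is lost, the dependence on $\eps$ is exponential. Scheduling with lost progress has been studied for total completion time by J\"ager et al.\ \cite{jager} and in \cite{lossy}.

We use several known ideas. Geometrically growing attempts with a random offset appear in \cite{krt,jager}. The staggered pipeline in our lower bound is from \cite{feng}. Charging each job for the delay it creates on arrival follows the dual-fitting method of \cite{agk}, and our bound on the optimum uses mean busy times \cite{goemans}.

\section{Model and Problem Formulation}

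\subsection{Problem Formulation}
We use the model of \cite{dong}. Slot $t$ is the interval $(t-1,t]$. There are $n$ requests, indexed in order of arrival. Request $i$ has prompt length $l_i\ge1$, output length $o_i\ge1$ and integer arrival time $t_i\ge0$. It can be activated in any slot after $t_i$. The policy sees $l_i$ on arrival. Unless stated otherwise, it learns $o_i$ only when the request completes.

In each slot, an active request either generates one token or is paused. If it has generated $j$ tokens, counting the current slot, it occupies $l_i+j$ units of memory. The total must never exceed the available memory. A request releases its memory when it completes or is evicted. An evicted request restarts from its first token and has the same output length. We call the period from an activation to the next completion or eviction a \emph{run}.

\begin{assumption}\label{as}
There is a known integer $C$ with $l_i+o_i\le C$ for all $i$.
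\end{assumption}

This assumption is in force throughout. Generating $j$ tokens uses memory-time at least
\[
w(l,j)=lj+\tfrac12j(j+1).
\]
We call this the \emph{volume} of the run. The volume of request $i$ is $v_i=w(l_i,o_i)\in[2,C^2]$.

\subsection{Evaluation Metrics}
The latency of a request is its completion time minus its arrival time. Let $\ALG$ be the total latency of a policy. Let $\OPT$ be the least total latency of a schedule that has memory $M$ and knows the whole instance.

A randomized policy is \emph{$R$-competitive with headroom $\eps$} if it uses memory $M'=\lfloor(1+\eps)M\rfloor$ and there is a constant $\kappa$ such that
\[
\E[\ALG]\le R\cdot\OPT+\kappa n
\]
for every instance fixed in advance. Thus $R$ measures the part of the latency that grows with congestion. In our upper bounds $\kappa$ depends only on $\eps$ and $C$, and is polynomial in $C$. Our lower bound allows $\kappa$ to depend on $M$ as well.

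Let $R^*(\eps,C)$ be the infimum of the $R\ge1$ for which such a policy exists for all sufficiently large $M$. It is nondecreasing in $C$. Put $R^*(\eps)=\sup_CR^*(\eps,C)$.

\section{Methodology}
We first show that flow control lets the cache imitate a single fast server. We then treat known and unknown output lengths in turn. All proofs are in Appendix~\ref{app}.

\subsection{Flow Control for LLM Inference}
A \emph{probe} with cap $\tau$ activates a request and decodes it without pausing. If the request is unfinished after $\tau$ tokens, the probe evicts it. A \emph{plan} gives each request a sequence of probes, each with a cap and a real \emph{level}. The request needs its probes up to the first one whose cap is at least $o_i$, and we ignore the later ones.

We require that the needed levels lie in $[0,\bar x)$ for a known $\bar x\ge1$, and that successive levels of a request increase by at least $1$. Probes are ordered by level, with ties broken by request index. Probes with cap $0$ are skipped.

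Algorithm~\ref{alg} executes probes in this order. It estimates the volume of a batch from a small sample, and then activates the batch at a rate that nearly fills the cache. Given an accuracy $0<\delta\le1/20$, it uses
\[
M_1=\lfloor(1-\delta)M'\rfloor,\qquad \sigma=(1-9\delta)M',\qquad B=\lceil 2C^3M_1/\delta\rceil .
\]
Time is divided into cycles of $D$ slots. The memory outside $M_1$ is a reserve for rare failures.

\begin{algorithm}[t]
\caption{Flow-Controlled Execution of a Plan}\label{alg}
\small
\begin{algorithmic}
\For{each cycle of $D$ slots}
\State Add to the queue all new requests that arrived by the start of the cycle.
\While{the queue is nonempty and the volume executed in this cycle is below $\sigma D$}
\State Let $a$ be the integer part of the lowest pending level.
\State Let $\mathcal B$ be the first $B$ pending probes with level in $[a,a+1)$, or all of them if fewer.
\State Draw $C^2\lfloor M_1/C\rfloor$ probes from $\mathcal B$ uniformly with replacement.
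\State Execute the distinct sampled probes, $\lfloor M_1/C\rfloor$ at a time.
\State Set $\hat V=|\mathcal B|\cdot(\text{sample mean volume})$ and $h=\lceil(1+3\delta)\hat V/M_1\rceil$.
\State Start each other probe of $\mathcal B$ in an independent uniform slot among the next $h$.
\State Wait until these probes end.
\EndWhile
\If{during this loop the usage would exceed $M_1$, or the cycle ends} \Comment{failure}
\State Abort the loop and evict its active requests.
\State Move the first $\lceil\sigma D\rceil$ queued requests (all, if fewer), ordered by next probe, to the reserve.
\EndIf
\EndFor
\State In parallel, the reserve runs its requests to completion in order, $\lfloor\delta M'/C\rfloor$ at a time.
\end{algorithmic}
\end{algorithm}

We compare the algorithm with a \emph{reference queue}, which is a single server of speed $\sigma$ in continuous time. All needed probes of request $i$ enter it at time $r_i=D\lceil t_i/D\rceil$. Each probe has a size, which may be any number at least its volume. The server always works on the first unfinished probe in the order, and interruptions cost nothing. Let $F_i$ be the time from $r_i$ until the last probe of request $i$ is finished.

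\begin{proposition}\label{prop:flow}
There is an absolute constant $c$ with the following property. If $M'\ge c\delta^{-2}C\ln(C\bar x/\delta)$, then there are $D$ and $\kappa_0$, bounded by a polynomial in $C$, $\bar x$ and $1/\delta$, such that for every instance and plan Algorithm~\ref{alg} satisfies
\[
\E[\ALG]\le\sum_iF_i+\kappa_0n .
\]
\end{proposition}

\subsection{Known Output Length}
If $o_i$ is revealed on arrival, give request $i$ one probe with cap $o_i$ and level $\ln v_i$. This is the smallest-volume-first order of \cite{kong}, executed with flow control.

\begin{proposition}\label{prop:known}
Let $0<\eps\le1$ and $M\ge c\eps^{-2}C\ln(C/\eps)$, where $c$ is a large absolute constant. With known output lengths, this policy is $1$-competitive with headroom $\eps$.
\end{proposition}

So neither the growth of the cache nor uncertainty about arrivals costs more than an additive delay, once there is some headroom.

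\subsection{Unknown Output Length}
We begin with the limit that applies to all policies.

\begin{theorem}\label{thm:lower}
There are absolute constants $c$ and $C_0$ such that the following holds. Let $C\ge C_0$ and
\[
L=\ln\frac{(C-1)(C+2)}{4}=2\ln C+O(1).
\]
Let $0\le\eps\le1$, $M\ge CL^2$ and $R\ge1$. If some policy is $R$-competitive with headroom $\eps$, then
\begin{equation}\label{eq:lower}
\ln R\ \ge\ \frac{L}{2(1+\eps L)}-\eps L-c\ln L .
\end{equation}
If $\eps\le L^{-2}$, then also $\ln R\ge L-c\ln L$. Both bounds hold when all prompts have length $1$, the output lengths are i.i.d.\ from a known distribution, and all arrival times are known in advance.
\end{theorem}

The proof sets two requirements against each other. To keep the queue short during a surge, a policy must evict requests near the size at which the optimum starts to postpone them. Our arrival pattern imposes this at every scale. To keep up with the total load, the policy can afford only about $\eps L$ evictions for a long request.

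We now describe a policy that nearly meets this limit. Fix $\beta\ge2$. In the \emph{geometric plan}, request $i$ draws an independent uniform offset $\xi_i\in[0,\beta)$. Its probes have levels $\xi_i,\xi_i+\beta,\xi_i+2\beta,\ldots$, and the probe at level $x$ has cap
\[
\max\{j\ge0:\ w(l_i,j)\le e^x\}.
\]
Because of the random offset, the expected wasted volume is at most $v_i/\beta$ for every output length. For comparison, the \emph{FIFO plan} gives each request one probe with cap $C$ and level $0$. It is a version of the flow-controlled policy of \cite{dong}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for a suitable $\delta$, Algorithm~\ref{alg} has the following guarantees with headroom $\eps$.
\begin{enumerate}
\item[(a)] If $0<\eps\le1$ and $M\ge c\eps^{-4}C\ln(C/\eps)$, the geometric plan with $\beta=1+1/\eps$ is $66\,\eps^{-2}e^{1/\eps}$-competitive.
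\item[(b)] If $1+\eps>(e^2+5)/4$ and $M\ge c_\eps C\ln C$, where $c_\eps$ depends only on $\eps$, the geometric plan with $\beta=2$ is $1$-competitive.
\item[(c)] If $0<\eps\le1$ and $M\ge c\eps^{-2}C\ln(C/\eps)$, the FIFO plan is $C^2/2$-competitive.
\end{enumerate}
\end{theorem}

Together the two theorems determine the tradeoff between memory and latency.

\begin{corollary}\label{cor}
As $\eps\to0$,
\[
\frac1{2\eps}-O(\eps^{-1/2})\ \le\ \ln R^*(\eps)\ \le\ \frac1\eps+O\Big(\ln\frac1\eps\Big).
\]
Moreover, $\ln R^*(\eps,C)=\Theta(\min\{1/\eps,\ln C\})$ whenever this minimum exceeds an absolute constant.
\end{corollary}

Equivalently, the headroom needed to guarantee a large ratio $R$ for all context limits lies between $(\frac12-o(1))/\ln R$ and $(1+o(1))/\ln R$. When $0<\eps\le L^{-2}$, no policy improves on flow-controlled FIFO by more than a polylogarithmic factor in the worst case.

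\section{Discussion}
Flow control is enough to use almost all of the cache, whether or not output lengths are known. It is not enough for low latency under changing traffic. That requires finding the long requests, and the evictions that find them consume capacity. Corollary~\ref{cor} quantifies this conflict. The lower bound allows exact forecasts of the arrivals and of the length distribution. Better forecasts of that kind therefore cannot remove it, while knowledge of individual lengths does.

Several questions remain. We have not determined the constant in the exponent, which our bounds place between $1/2$ and $1$. We do not claim that $(e^2+5)/4$ is the smallest memory factor that gives ratio $1$. The additive delay in our proofs is a large polynomial in $C$, so the guarantees concern backlogs that last much longer than one response. Finally, we assume that an eviction loses all progress and does not change the output length. It would be useful to know the tradeoff when a cache can be rebuilt at a fraction of its original cost, or when lengths can be predicted with error.

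\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:flow}}
Here ``polynomial'' means bounded by a polynomial in $C$, $\bar x$ and $1/\delta$. Put $\Gamma=\sigma D$. Every executed probe has volume in $[2,C^2]$, lasts at most $C$ slots and occupies at most $C$ units. The probes in a batch belong to distinct requests.

\paragraph{One batch.}
Let $V$ be the total volume of a batch. The sample takes at most $C^3$ slots. By the Chernoff bound,
\[
\PP(|\hat V-V|>\delta V)\le2\exp(-\delta^2\lfloor M_1/C\rfloor/3).
\]
Condition on a sample with $|\hat V-V|\le\delta V$. A probe of volume $v$ contributes at most $v/h$ to the expected memory usage of any given slot. The usage in a slot is thus a sum of independent variables in $[0,C]$ with mean at most $V/h\le M_1/(1+\delta)$. It exceeds $M_1$ with probability at most $\exp(-\delta^2M_1/(4C))$.

Call the batch \emph{good} if its estimate is within $\delta V$ and no overflow occurs. A good batch takes at most
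\[
C^3+h+C\le(1+5\delta)V/M_1+2C^3
\]
slots. This is polynomial because $V\le BC^2$.

\paragraph{One cycle.}
A batch of $B$ probes has $V\ge B$, so $2C^3\le\delta V/M_1$. A smaller batch exhausts its interval $[a,a+1)$, so a cycle has at most $\bar x+1$ such batches. The executed volume is at most $\Gamma+BC^2$, and $M_1\ge(1-2\delta)M'$. If all batches are good, the loop therefore takes at most
\[
(1+6\delta)\frac{\Gamma+BC^2}{M_1}+2C^3(\bar x+1)\le(1-\delta)D+O(C^5/\delta+C^3\bar x)
\]
slots. Choose a polynomial $D$ for which this is less than $D$. The number of batches per cycle is polynomial. By a union bound, a cycle fails with probability at most
\[
p=P\exp(-c'\delta^2M'/C),
\]
conditionally on the past. Here $P$ is polynomial and $c'>0$ is absolute.

\paragraph{Comparison with the reference queue.}
Fix a probe $q$. Let $U_q$ be the total volume of the remaining probes of queued requests that come no later than $q$ in the order. This includes needed probes whose predecessors have not yet run. Let $U'_q$ be the corresponding unfinished size in the reference queue.

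At the start of a cycle, $U_q$ increases by no more than $U'_q$ does. During the cycle, $U'_q$ becomes $(U'_q-\Gamma)^+$. A cycle without failure executes an initial segment of the order that either contains all remaining probes or has volume at least $\Gamma$. A failure also removes such a segment, by moving requests to the reserve. So $U_q$ becomes at most $(U_q-\Gamma)^+$, and by induction $U_q\le U'_q$ at the end of every cycle.

Let $q$ be the last probe of request $i$. When the reference queue finishes $q$, we have $U'_q=0$. By the end of that cycle, request $i$ has completed or moved to the reserve. Its time outside the reserve is at most $F_i+2D$.

\paragraph{The reserve.}
A group of at most $\lceil\Gamma\rceil$ requests can be served by the reserve in $g=\lceil5C^2/\delta\rceil$ cycles. Let $I_k$ indicate failure in cycle $k$, and define $Q_1=0$ and $Q_{k+1}=(Q_k-1)^++gI_k$. During cycle $k$ the reserve holds at most $\lceil\Gamma\rceil Q_k$ requests. We have
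\[
Q_{k+1}^2\le Q_k^2-Q_k+(2gQ_k+g^2)I_k .
\]
Our assumption on $M'$ gives $p\le1/(4g)$. Taking expectations and summing yields $\sum_k\E Q_k\le2g^2\sum_k\E I_k$.

Only a cycle that starts with a nonempty queue can fail, and each such cycle removes a probe. There are at most $n(\bar x+1)$ probes, so $\sum_k\E I_k\le pn(\bar x+1)$. The expected total time in the reserve is at most $2D\lceil\Gamma\rceil g^2p(\bar x+1)\,n$. Since $\Gamma\le M'D$ and $M'p\le PC/(c'\delta^2)$, the coefficient of $n$ is polynomial. \qed

\subsection{Proof of Proposition \ref{prop:known}}\label{app:known}
We first fix notation that we use again in Appendix~\ref{app:upper}. Delay an optimal schedule by $D$ slots and call the result the \emph{benchmark}. It starts request $i$ after time $r_i$. Let $\Phi$ be its total latency measured from the times $r_i$, so that $\Phi\le\OPT+Dn$.

Consider the final run of request $i$ in the benchmark. Regard its $j$th token as $l_i+j$ units of volume, processed uniformly over the slot in which that token is generated. The benchmark then processes volume at total rate at most $M$. Let $f_i(t)$ be the fraction of $v_i$ that is unprocessed at time $t$. Then
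\begin{equation}\label{eq:frac}
\sum_i\int_{r_i}^\infty f_i(t)\,dt\le\Phi .
\end{equation}

Take $\delta=\eps/40$ and $\bar x=2\ln C+1$, so that $\sigma\ge M$. Give each probe size $v_i$. Let $u_i(t)$ be the unfinished size of request $i$ in the reference queue. All sums below are over requests with $r_i\le t$.

For every $z$, the reference queue works at rate $\sigma$ on requests of volume at most $z$ whenever one is present. Hence
\[
\sum_{i:\,v_i\le z}u_i(t)\le\sum_{i:\,v_i\le z}v_if_i(t).
\]
Integrating against $dz/z^2$ gives $\sum_iu_i(t)/v_i\le\sum_if_i(t)$. At most one request of each volume is partly served. So the reference queue holds at most $\sum_if_i(t)+C^2$ requests while it is busy. It is busy for at most $nC^2/\sigma$ time. By \eqref{eq:frac}, $\sum_iF_i\le\Phi+nC^4/\sigma$. Now apply Proposition~\ref{prop:flow}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We may assume $R\le e^L$. Put
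\[
\eta=L^{-2},\qquad K=\lceil4L\rceil,\qquad s=1+\eps+5\eta .
\]

\paragraph{The output lengths.}
Let all prompts have length $1$. Put $J=C-1$, $w_j=w(1,j)=j(j+3)/2$ and $y_j=\ln(w_j/2)$. Then $y_1=0$ and $y_J=L$. Draw the output lengths independently from $\{1,\ldots,J\}$ with
\[
\PP(o>j)=2/w_j=e^{-y_j}\qquad(1\le j<J).
\]
Write $v=w_o$. Since $w_{j+1}\le\frac52w_j$, we have $\PP(v>a)\le5/a$ for all $a>0$. Define
\[
z_j=\tfrac12\E\min\{v,w_j\}=1+\sum_{a<j}\frac{w_{a+1}-w_a}{w_a}.
\]
The $a$th summand is at most $2/a$, and $0\le x-\ln(1+x)\le x^2/2$ for $x\ge0$. Therefore
\begin{equation}\label{eq:zy}
y_j\le z_j\le y_j+5 .
\end{equation}

For $0\le k\le K$, a request has \emph{class} $k$ if $k$ is the least nonnegative integer with $v\le2^{k+3}$. Every request has a class, and class $k$ has probability at most $2\cdot2^{-k}$. Put $\rho_k=\E[v\one\{v\le2^{k+3}\}]$ and $\rho_{-1}=0$. Then $\rho_0=3$ and $\rho_K=2z_J$. By \eqref{eq:zy},
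\begin{equation}\label{eq:rho}
\rho_k/2\le\min\{(k+2)\ln2,\,L\}+5 .
\end{equation}

\paragraph{The arrivals.}
Let $n_0$ be a large integer and $\theta=n_0/(M-C)$. A \emph{$0$-block} consists of $n_0$ simultaneous arrivals followed by a gap. For $k\ge1$, a \emph{$k$-block} consists of two consecutive $(k-1)$-blocks followed by a gap. No requests arrive in a gap, and the final gap of a $k$-block lasts $\lceil2^k\theta(\rho_k-\rho_{k-1})\rceil$ slots. The instance is one $K$-block.

In this paragraph and the next two, asymptotic notation refers to $n_0\to\infty$ with everything else fixed. A $k$-block contains $2^kn_0$ requests, and its length $T_k$ satisfies
\[
2^k\theta\rho_k\le T_k\le2^k\theta\rho_k+O(1).
\]

\paragraph{The hindsight optimum.}
Any $N$ requests with the same output length $j$ can be completed with memory $M$ in $Nw_j/(M-C)+O(1)$ slots. To see this, put $\lambda=(M-C)/w_j$ and start $\lfloor\lambda t\rfloor-\lfloor\lambda(t-1)\rfloor$ of them in slot $t$, until none remain. Let $\phi_t$ be the fractional part of $\lambda t$. The usage in slot $t$ is at most
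\[
\sum_{a=1}^j(1+a)(\lambda+\phi_{t-a}-\phi_{t-a+1})\le\lambda w_j+(1+j)\phi_{t-j}\le M .
\]

In the final gap of each $k$-block, serve the class-$k$ requests of that block in this way, one output length at a time. If the previous gap's work is unfinished, wait for it first. The volume assigned to a gap has mean $2^kn_0(\rho_k-\rho_{k-1})$ and standard deviation $O(\sqrt{n_0})$. So the expected total overrun of all gaps is $O(\sqrt{n_0})$. A class-$k$ request has latency at most $T_k$ plus this overrun. Hence
\[
\E[\OPT]/n\le\sum_{k=0}^K2\cdot2^{-k}T_k+O(\sqrt{n_0})\le\big(2(K+1)\rho_K+o(1)\big)\theta .
\]
An $R$-competitive policy therefore satisfies
\begin{equation}\label{eq:alg}
\E[\ALG]/n\le\big(2R(K+1)\rho_K+o(1)\big)\theta .
\end{equation}

\paragraph{Two constraints on the policy.}
Fix a request $i$, the random choices of the policy, and all other output lengths. Consider the execution in which $o_i=J$. By \eqref{eq:alg}, request $i$ almost surely completes in it. Call a run of request $i$ a \emph{record} if it generates at least one token and more tokens than all earlier runs of $i$. Let the records generate
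\[
j_1<j_2<\cdots<j_m=J
\]
tokens, and put $j_0=0$. We call these numbers, together with the start times of the records, the \emph{profile} of $i$.

The profile is independent of $o_i$. For any value of $o_i$, the execution agrees with the one above until request $i$ first generates token $o_i$. So record $a$ takes place exactly when $o_i>j_{a-1}$, and it then has volume $\min\{v_i,w_{j_a}\}$. Given the profile, the expected total volume of the first $a\ge1$ records is
\begin{equation}\label{eq:records}
\E\min\{v,w_{j_a}\}+\sum_{a'<a}w_{j_{a'}}\PP(o>j_{a'})=2(z_{j_a}+a-1).
\end{equation}

Define the \emph{$k$th deadline} of $i$ as the end of its $k$-block plus $\lceil\eta T_k\rceil$. Let $m_k$ be the number of records in its profile that start by this deadline, and put $J_k=j_{m_k}$. From now on $i$ is a uniformly random request. Define
\[
\Lambda=\ln\big(R(K+1)\rho_K/\eta^2\big).
\]

If $o_i>J_k$, the request is unfinished at its $k$th deadline. Its latency is then at least $\eta T_k\ge3\eta2^k\theta$. For large $n_0$, \eqref{eq:alg} gives the first constraint:
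\begin{equation}\label{eq:c1}
\PP(o_i>J_k)\le\eta e^\Lambda2^{-k}.
\end{equation}

Next consider the runs of the requests of one $k$-block that start by their common deadline. They use volume at most $M'((1+\eta)T_k+1)$ by the deadline. At most $M'$ of them are still active at that time, and these use at most $M'C^2$ more. Since $C\le\eta M$, we have $(1+\eta)M'/(M-C)<s$. Divide by $2^kn_0$, average over the blocks and use \eqref{eq:records}. For large $n_0$ we obtain the second constraint:
\begin{equation}\label{eq:c2}
\E\big[(z_{J_k}+m_k-1)\one\{m_k\ge1\}\big]\le s\rho_k/2 .
\end{equation}

\paragraph{Records must be dense.}
Fix such an $n_0$. From here on, implied constants are absolute. We have $0\le\Lambda=\ln R+O(\ln L)$. Hence $L+\Lambda\le K\ln2$ if $C_0$ is large enough.

For $u\in[0,L)$, let $Y(u)$ be the least of $y_{j_1},\ldots,y_{j_m}$ that exceeds $u$. Put $k=\lceil(u+\Lambda)/\ln2\rceil\le K$. Suppose that the record defining $Y(u)$ starts after the $k$th deadline. Then $J_k=0$ or $y_{J_k}\le u$. Given such a profile, $o_i>J_k$ has probability at least $e^{-u}$. By \eqref{eq:c1}, such profiles have total probability at most $\eta e^{\Lambda+u}2^{-k}\le\eta$.

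For every other profile, $m_k\ge1$ and $z_{J_k}\ge Y(u)$. Since $Y(u)\le L$, \eqref{eq:c2} gives $\E Y(u)\le s\rho_k/2+\eta L$. By \eqref{eq:rho}, $\rho_k/2\le\min\{u+\Lambda+8,\,L+5\}$. Therefore
\begin{equation}\label{eq:dense}
\E[Y(u)-u]\le\Lambda+\eps L+O(1)\qquad(0\le u<L).
\end{equation}

\paragraph{Records must be few.}
Let $A$ be the event that $m_K=m$. Given a profile outside $A$, the event $o_i>J_K$ has probability at least $e^{-L}$. So \eqref{eq:c1} gives $\PP(A)\ge1-\eta$. Since $\rho_K=2z_J$, \eqref{eq:c2} gives
\[
(1-\eta)z_J+\E[(m-1)\one_A]\le sz_J .
\]
By \eqref{eq:zy},
\begin{equation}\label{eq:few}
\E[(m-1)\one_A]\le\chi:=(\eps+6\eta)(L+5).
\end{equation}

\paragraph{Conclusion.}
The points $y_{j_1},\ldots,y_{j_m}=L$ divide $[0,L]$ into at most $m$ intervals. The integral of $Y(u)-u$ over $[0,L)$ is half the sum of their squared lengths, so it is at least $L^2/(2m)$. By the Cauchy--Schwarz inequality and \eqref{eq:few},
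\[
\E[1/m]\ge\frac{\PP(A)^2}{\E[m\one_A]}\ge\frac{(1-\eta)^2}{1+\chi}.
\]
Averaging \eqref{eq:dense} over $u$ now gives
\[
\Lambda+\eps L+O(1)\ge\frac{L(1-\eta)^2}{2(1+\chi)}\ge\frac{L}{2(1+\eps L)}-O(1).
\]
The last step uses $\chi-\eps L=5\eps+O(1/L)$ and $\eps L\le(1+\eps L)^2$. Since $\Lambda=\ln R+O(\ln L)$, this proves \eqref{eq:lower}.

If $\eps\le L^{-2}$, then $\chi=O(1/L)$, and \eqref{eq:few} gives $\PP(m=1)\ge1-O(1/L)$. When $m=1$ we have $Y(0)=L$. Taking $u=0$ in \eqref{eq:dense} yields $\Lambda\ge L-O(1)$, which is the second bound. The argument did not use ignorance of the arrival times or of the distribution. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We use $\Phi$ and $f_i$ from Appendix~\ref{app:known}. By Proposition~\ref{prop:flow} and the bound $\Phi\le\OPT+Dn$, it suffices to prove $\E\sum_iF_i\le R\Phi+\kappa_1n$ for the stated $R$ and a suitable $\kappa_1$.

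\paragraph{Part (c).}
Take $\delta=\eps/40$ and $\bar x=1$, so that $\sigma\ge M$, and give each probe size $v_i$. The unfinished size in the reference queue is at most $\sum_{i:r_i\le t}v_if_i(t)$. At most one request is partly served, and every request has size at least $2$. While it is busy, the queue thus holds at most $1+\frac{C^2}2\sum_{i:r_i\le t}f_i(t)$ requests. Integrating and using \eqref{eq:frac} gives $\sum_iF_i\le\frac{C^2}2\Phi+nC^2/\sigma$.

\paragraph{Notation for the geometric plan.}
Put $b=e^\beta$ and $\bar x=2\ln C+\beta$. The last probe of request $i$ has the first level $X_i$ that is at least $\ln v_i$. This level is uniform on $[\ln v_i,\ln v_i+\beta)$. Give the probe at level $x\le X_i$ the size $\min\{e^x,v_i\}$.

Let $W_i(x)$ be the total size of the probes of $i$ with level at most $x$. Summing a geometric series gives
\begin{equation}\label{eq:path}
W_i(x)\le\min\{3v_i,\,2e^x\}.
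\end{equation}
The levels of a request have intensity $1/\beta$ on $[0,\infty)$. So the expected size per unit of level is at most
\[
a_i(u)=\beta^{-1}\min\{e^u,v_i\}\,\one\{u<\ln v_i+\beta\}.
\]
Put $\bar W_i(x)=\int_{-\infty}^xa_i(u)\,du$ and $\alpha=1+1/\beta$. Then
\begin{equation}\label{eq:mean}
\E W_i(x)\le\bar W_i(x)\le\min\{\alpha v_i,\,e^x/\beta\},\qquad\bar W_i(x+\delta)\le e^\delta\bar W_i(x).
\end{equation}
The last inequality follows from $a_i(u+\delta)\le e^\delta a_i(u)$.

For $i<j$ define
\[
\Delta_{ij}(x)=\one\{X_i\ge x\}\,W_j(X_i)+\big(\text{total size of the probes of $i$ with level in }[x,X_j]\big).
\]
Suppose all probes of $i$ below level $x$ are finished at time $r_j$. The first term bounds the work done on $j$ while $i$ is present. The second bounds the work done on $i$ while $j$ is present.

The next lemma reduces the analysis to an inequality about two requests.

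\begin{lemma}\label{lem}
Let $R\ge1$ and $e^\delta s_0<s\le\sigma/M$. Suppose that for each $j$ there is a nonincreasing function $\pi:[0,\bar x]\to[e^{-\bar x},1]$ such that, for all $i<j$ and $x\in[0,\bar x]$,
\begin{equation}\label{eq:pair}
\frac1R\E\Delta_{ij}(x)+\pi(x)\bar W_i(x)\le s_0\,\mu_i(x),\qquad\text{where }\mu_i(x)=\min\{v_j,\pi(x)v_i\}.
\end{equation}
Then $\E\sum_jF_j\le R\Phi+\kappa_1n$. The constant $\kappa_1$ depends only on $C,\beta,\delta,R,s_0,s$ and is polynomial in $C$.
\end{lemma}

\begin{proof}
\emph{Step 1: the benchmark.} Take independent random times $S_i$ with $\PP(S_i>t)=f_i(t)$. The benchmark processes volume at rate at most $M$, so
\[
M\,\E[S_j-r_j]\ge\sum_{i\ne j}v_i\,\PP(r_j<S_i\le S_j).
\]
Sum over $j$. For $i<j$ we have $S_j>r_j\ge r_i$ almost surely. So the two terms involving this pair add up to at least $\min\{v_i,v_j\}\PP(S_i>r_j)$. By \eqref{eq:frac},
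\begin{equation}\label{eq:bench}
\sum_j\sum_{i<j}f_i(r_j)\min\{v_i,v_j\}\le M\Phi .
\end{equation}

\emph{Step 2: nested busy periods.} Fix $j$, and put $t=r_j$ and $H=\lceil\bar x/\delta\rceil$. For $1\le h\le H$, let $\tau_h$ be the last time $t'\le t$ at which the reference queue has finished every probe of level below $h\delta$ that entered strictly before $t'$. Then $\tau_1\ge\cdots\ge\tau_H$. Throughout $(\tau_h,t)$ the server works on probes of level below $h\delta$ that entered at or after $\tau_h$.

Requests with $r_i<\tau_H$ are finished at time $t$. Let $I$ be the set of the other requests $i<j$. For $i\in I$, put
\[
h_i=\min\{h:\ r_i\ge\tau_h\},\qquad x_i=(h_i-1)\delta .
\]
At time $t$, all probes of $i$ below level $x_i$ are finished. The work $e_i$ done on $i$ by time $t$ is at most $W_i(x_i+\delta)$. The set $I$ and the numbers $x_i$ depend only on $\xi_1,\ldots,\xi_{j-1}$.

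The requests with $h_i\le h$ enter at or after $\tau_h$, and they receive all the work done in $(\tau_h,t)$. Hence
\[
s\sum_{i:\,h_i\le h}v_i(1-f_i(t))\le sM(t-\tau_h)\le\sigma(t-\tau_h)=\sum_{i:\,h_i\le h}e_i .
\]
Since $\pi$ is nonnegative and nonincreasing, summation by parts gives
\[
s\sum_{i\in I}\pi(x_i)v_i(1-f_i(t))\le\sum_{i\in I}\pi(x_i)W_i(x_i+\delta).
\]
Since $\pi\le1$, we also have $\mu_i(x)\le f_i(t)\min\{v_i,v_j\}+(1-f_i(t))\pi(x)v_i$. Combining these inequalities,
\begin{equation}\label{eq:dual}
\sum_{i\in I}\big[s\mu_i(x_i)-\pi(x_i)W_i(x_i+\delta)\big]\le s\sum_{i<j}f_i(r_j)\min\{v_i,v_j\}.
\end{equation}

\emph{Step 3: dependence on the offsets.} The level $x_i$ depends on $\xi_i$, so we cannot substitute it into \eqref{eq:pair} directly. For a fixed $x$, define
\[
Z_i(x)=\frac1R\E[\Delta_{ij}(x)\mid\xi_i]+\pi(x)W_i(x+\delta)-s\mu_i(x).
\]
This variable is a function of $\xi_i$ alone. By \eqref{eq:path}, $|Z_i(x)|\le c_1:=(9+s)C^2$. By \eqref{eq:mean} and \eqref{eq:pair},
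\[
\E Z_i(x)\le-(s-e^\delta s_0)\mu_i(x)\le-c_2,\qquad c_2:=(s-e^\delta s_0)e^{-\bar x}.
\]
Put $\lambda=c_2/c_1^2$ and $c_3=c_2^2/(2c_1^2)$. Hoeffding's lemma gives $\E e^{\lambda Z_i(x)}\le e^{-c_3}$.

The set $I$ is an interval of indices ending at $j-1$, and $h_i$ is nonincreasing in $i$. So $I$ and all the $x_i$ are determined by the numbers $n_h=|\{i\in I:h_i=h\}|$. Summing over all possible values of these numbers, and using independence for each fixed choice,
\[
\E\exp\Big(\lambda\sum_{i\in I}Z_i(x_i)\Big)\le\sum_{n_1,\ldots,n_H\ge0}e^{-c_3(n_1+\cdots+n_H)}=(1-e^{-c_3})^{-H}.
\]
By Jensen's inequality, $\E\sum_{i\in I}Z_i(x_i)\le c_4:=-(H/\lambda)\ln(1-e^{-c_3})$. This constant is polynomial in $C$. Adding \eqref{eq:dual}, and recalling that $I$ and the $x_i$ do not depend on $\xi_j$, we get
\begin{equation}\label{eq:marg}
\frac1R\E\sum_{i\in I}\Delta_{ij}(x_i)\le s\sum_{i<j}f_i(r_j)\min\{v_i,v_j\}+c_4 .
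\end{equation}

\emph{Step 4: summation.} The quantity $\sigma F_j$ is the work done while request $j$ is present. Its own work is at most $3C^2$. Charge the mutual delay of each pair $i<j$ to $j$. This charge is zero for $i\notin I$ and at most $\Delta_{ij}(x_i)$ for $i\in I$. By \eqref{eq:bench} and \eqref{eq:marg},
\[
\sigma\,\E\sum_jF_j\le RsM\Phi+(3C^2+Rc_4)n .
\]
Dividing by $\sigma\ge sM$ proves the lemma.
\end{proof}

\paragraph{Part (a).}
Take $\pi(x)=\min\{1,v_je^{-x}\}$. By \eqref{eq:mean}, $\pi(x)\bar W_i(x)$ is at most $\alpha\pi(x)v_i$ and at most $v_j/\beta$. Hence it is at most $\alpha\mu_i(x)$.

We claim that $\Delta_{ij}(x)\le6b\mu_i(x)$ for all offsets. If its first term is nonzero, then $v_i\ge e^x/b$, so $\mu_i(x)\ge\min\{v_i,v_j/b\}$. By \eqref{eq:path}, that term is at most $\min\{3v_j,2bv_i\}\le3b\mu_i(x)$. If its second term is nonzero, then $X_j\ge x$, so $\pi(x)\ge1/b$ and $\mu_i(x)\ge\min\{v_j,v_i/b\}$. That term is at most $\min\{3v_i,2bv_j\}\le3b\mu_i(x)$.

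Thus \eqref{eq:pair} holds with $s_0=\alpha+6b/R$. Choose
\[
\beta=1+1/\eps,\qquad R=24b/\eps^2\le66\,\eps^{-2}e^{1/\eps},\qquad\delta=\eps^2/200,\qquad s=1+\eps-20\delta .
\]
Then $\alpha\le1+\eps-\eps^2/2$, so $s_0\le1+\eps-50\delta$ and $e^\delta s_0<s$. Also $s\le\sigma/M$ because $M\ge1/\delta$. Lemma~\ref{lem} applies.

\paragraph{Part (b).}
Take $\beta=2$, $R=1$ and $\pi(x)=\E\min\{1,e^{X_j-x}\}$. Put $\gamma=(e^2-1)/4$. Then $\E e^{X_i}=\beta\gamma v_i$ for every $i$, and $\alpha+\gamma=(e^2+5)/4$. We verify \eqref{eq:pair} with $s_0=\alpha+\gamma$. Its left side is at most $E_1+E_2+E_3$, where
\[
E_1=\E\big[\one\{X_i\ge x\}\bar W_j(X_i)\big],\qquad
E_2=\int_x^\infty a_i(u)\PP(X_j\ge u)\,du,\qquad
E_3=\pi(x)\bar W_i(x).
\]

We first bound the sum by $s_0v_j$. By \eqref{eq:mean}, $E_1\le\alpha v_j$. Since $a_i(u)\le e^u/\beta$,
\[
E_2+E_3\le\frac1\beta\E(e^{X_j}-e^x)^++\frac1\beta\E\min\{e^{X_j},e^x\}=\gamma v_j .
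\]

We next bound the sum by $s_0\pi(x)v_i$. For $u\ge x$ we have $\PP(X_j\ge u)\le\pi(x)$, so $E_2+E_3\le\alpha\pi(x)v_i$. For $E_1$ we use the inequality
\begin{equation}\label{eq:key}
\beta\bar W_j(u)\le\E\min\{e^{X_j},e^u\}\qquad(u\in\mathbb R).
\end{equation}
To prove it, put $d=u-\ln v_j$. For $d\le0$ both sides equal $e^u$. For $d\ge2$ both sides are constant. For $0\le d\le2$, the right side minus the left side is
\[
v_j\int_0^d\big(e^t(1-t/2)-1\big)\,dt .
\]
The integrand is first positive and then negative. The integral is $0$ at $d=0$ and $(e^2-7)/2>0$ at $d=2$, so it is nonnegative throughout. This proves \eqref{eq:key}.

For $u\ge x$, the right side of \eqref{eq:key} is at most $e^u\pi(x)$. Hence $E_1\le\pi(x)\E e^{X_i}/\beta=\gamma\pi(x)v_i$, and \eqref{eq:pair} follows. Since $1+\eps>s_0$, we can choose $\delta$ and $s$, depending only on $\eps$, with $e^\delta s_0<s\le\sigma/M$ for all $M\ge c_\eps$. Lemma~\ref{lem} completes the proof. \qed

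\subsection{Proof of Corollary \ref{cor}}
The upper bounds follow from Theorem~\ref{thm:upper}(a) and (c).

For the lower bounds, note that $L$ increases by less than $1$ when $C$ increases by $1$. Choose $C$ with $\eps^{-3/2}\le L\le\eps^{-3/2}+1$. Then \eqref{eq:lower} gives
\[
\ln R^*(\eps)\ge\frac1{2\eps}-\frac1{2\eps^2L}-\eps L-c\ln L=\frac1{2\eps}-O(\eps^{-1/2}).
\]
For a given $C$, take the largest $C'\le C$ whose parameter $L'$ is at most $1/\eps$. Then $L'=\Theta(\min\{1/\eps,\ln C\})$. Applying \eqref{eq:lower} to $C'$ gives
\[
\ln R^*(\eps,C)\ge\ln R^*(\eps,C')\ge L'/4-1-c\ln L',
\]
which is $\Omega(L')$ once $L'$ exceeds an absolute constant. \qed

\end{document}
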